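\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\s}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\bR}{\bar{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}

\title{\LARGE \bf A Short Proof for Localized and Distributed\\ $\mathcal{H}_2$ State Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Wang and Anderson treated the infinite-horizon $\mathcal{H}_2$ state feedback problem with fixed sparsity patterns on the closed-loop maps by eliminating boundary constraints and applying Riccati theory to a reduced system. We give a short, self-contained solution in which no constraint is eliminated. The patterns are written into the inverses of the weights, and the limit of one decreasing matrix recursion per column determines both feasibility and the optimum. The tools are completing a square and monotone convergence, and the only assumption is that the weights are positive definite. When the problem is feasible, the associated controller is internally stabilizing, and it respects the communication pattern if that pattern contains the localization pattern. The original Riccati formulas, with their printed form corrected, follow under the original rank assumption and two hypotheses that their derivation uses tacitly.
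\end{abstract}

\section{Introduction}

A controller for a large network should keep each disturbance near the place where it enters, and should do so with local communication. Structural requirements on a controller lead to convex problems only in special cases, such as quadratic invariance \cite{RL}. System Level Synthesis (SLS) places the requirements on the closed-loop maps, where they are linear \cite{WMD19,ADLM}. The resulting $\mathcal{H}_2$ problem splits into one problem per column, and was first solved over finite impulse responses \cite{WMD14,WMD18}.

Yu, Wang and Anderson \cite{YWA} removed the finite horizon. Their main result \cite[Thm.~3]{YWA} is that each optimal column is generated by a static gain obtained from a local Riccati equation. They also give a distributed realization \cite[Thm.~4]{YWA}. The derivation separates each localized region from its boundary and, under a rank assumption, parametrizes the inputs that hold the boundary at zero. It then transforms the dynamics and the cost, and appeals to the theory of the discrete algebraic Riccati equation (DARE). The realization rests on the SLS parametrization theorem. Kjellqvist and Yu \cite{KY} add communication delays by the same elimination, and use \cite{YWA} for the stationary part. Projecting out or eliminating constraints is also the usual approach to equality-constrained linear-quadratic control \cite{KB,VDD,ZEJ}.

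Here we prove the synthesis and realization results without this reduction and without quoting DARE theory or the SLS theorem. The idea is that a forbidden coordinate has infinite weight, and hence zero inverse weight. In terms of inverse weights, the localized problem is no harder than the unconstrained one. The Riccati recursion then decreases and is bounded below by zero, so it converges with no rank or stabilizability assumption. For positive definite weights, Theorem~\ref{thm:syn} characterizes feasibility and solves every feasible instance, and Theorem~\ref{thm:real} realizes the solution. Corollary~\ref{cor:dare} translates the answer into the formulas of \cite{YWA}. Those formulas need a correction and two tacit hypotheses, and we show that neither hypothesis can be dropped.

The ingredients are classical. Working with the inverse cost-to-go is a form of the duality between control and estimation \cite{Kal}. Singular Riccati equations for descriptor systems appear in \cite{NWL}, and convex duality for constrained regulators in \cite{GS}. Up to an additive constant matrix, our recursion is the monotone iteration for $X=A-BX^{-1}B^{*}$ studied in \cite{AMT,GL}. The column splitting is due to \cite{WMD14,WMD18}, and the controller architecture to \cite{YWA}. Our contribution is to show that the dual form makes the boundary reduction unnecessary.

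\paragraph*{Notation}
For $M\succeq0$ we write $\|a\|_M^2=a^TMa$. The Moore--Penrose inverse is $M^\dagger$, so $\|Ma\|^2_{M^\dagger}=\|a\|^2_M$. The standard basis vectors are $e_j$. A linear map is \emph{Schur} if its powers tend to zero. A transfer matrix is written $\mathbf{\Phi}=\sum_{k\ge0}z^{-k}\Phi[k]$, and $\mathcal{RH}_\infty$ is the set of stable, proper, real rational ones.

\section{The Localized and Distributed $\mathcal{H}_2$ Problem}

Consider a network of $N$ subsystems with stacked dynamics
\begin{equation}\label{eq:sys}
x[t+1]=Ax[t]+Bu[t]+w[t+1],\quad x[0]=w[0],
\end{equation}
where $x[t]\in\mathbb{R}^{N_x}$ and $u[t]\in\mathbb{R}^{N_u}$. Each state and input coordinate belongs to one subsystem. Let $s(j)$ be the subsystem of the $j$th state. The closed-loop maps (CLMs) of a linear controller are the transfer matrices $\mathbf{\Phi}_x$ and $\mathbf{\Phi}_u$ from $w$ to $x$ and to $u$.

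\subsection{Localization and Communication}

Two patterns $\s^L,\s^C\in\{0,1\}^{N\times N}$ are given. A disturbance at subsystem $l$ may reach the state of subsystem $i$ only if $\s^L(i,l)=1$. Subsystem $i$ may receive information from subsystem $l$, without delay, only if $\s^C(i,l)=1$.

\begin{definition}[Allowed States and Inputs]
Let $\X_j\subseteq\mathbb{R}^{N_x}$ be spanned by the state coordinates of the subsystems $i$ with $\s^L(i,s(j))=1$. These subsystems form the \emph{localized region} of column $j$. Let $\U_j\subseteq\mathbb{R}^{N_u}$ be spanned by the input coordinates of the subsystems $i$ with $\s^C(i,s(j))=1$.
\end{definition}

\subsection{Problem Statement}

Fix $Q\succ0$ and $R\succ0$. Following \cite{YWA}, we impose both patterns on the CLMs and minimize their squared $\mathcal{H}_2$ norm:
\begin{equation}\label{eq:P1}\tag{P1}
\begin{aligned}
\min\ \ &\sum_{k\ge0}\operatorname{tr}\big(\Phi_x[k]^TQ\Phi_x[k]+\Phi_u[k]^TR\Phi_u[k]\big)\\
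\text{s.t.}\ \ &\mathbf{\Phi}_x,\mathbf{\Phi}_u\in\mathcal{RH}_\infty,\quad \Phi_x[0]=I,\\
&\Phi_x[k+1]=A\Phi_x[k]+B\Phi_u[k],\\
&\Phi_x[k]e_j\in\X_j,\ \ \Phi_u[k]e_j\in\U_j\ \ \text{for all }j,k.
\end{aligned}
\end{equation}
Applying an impulse to \eqref{eq:sys} shows that the CLMs of any internally stabilizing controller satisfy the first two lines of constraints.

\begin{definition}[Admissible Trajectory]
An admissible trajectory for column $j$ is a sequence $(x[k],u[k])\in\X_j\times\U_j$, $k\ge0$, with $x[k+1]=Ax[k]+Bu[k]$. Its cost is
\[
J=\sum_{k\ge0}\big(\|x[k]\|_Q^2+\|u[k]\|_R^2\big)\in[0,\infty].
\]
\end{definition}

\section{Preliminaries on Quadratic Forms}

We complete squares in two ways. First, suppose that $G$ is symmetric and $q(\lambda)=\lambda^TG\lambda-2b^T\lambda+c$ is nonnegative for all $\lambda$. Then $G\succeq0$ and $b\perp\ker G$. Hence $\lambda_*=G^\dagger b$ satisfies
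\begin{equation}\label{eq:square}
G\lambda_*=b,\qquad q(\lambda)=\|\lambda-\lambda_*\|_G^2+c-b^TG^\dagger b.
\end{equation}

Second, fix a column and drop the index $j$. Let $\bQ$ be the inverse of the principal submatrix of $Q$ on $\X$, padded with zeros to size $N_x\times N_x$. Define $\bR$ from $R$ and $\U$ in the same way. Then $\range\bQ=\X$, and $\bQ Qx=x$ for $x\in\X$. In particular $\|\bQ a\|_Q^2=\|a\|_{\bQ}^2$, and likewise $\|\bR b\|_R^2=\|b\|_{\bR}^2$. Expanding $\|x-\bQ a\|_Q^2\ge0$ and $\|u-\bR b\|_R^2\ge0$ gives
\begin{equation}\label{eq:young}
\|x\|_Q^2\ge2a^Tx-\|a\|_{\bQ}^2,\quad
\|u\|_R^2\ge2b^Tu-\|b\|_{\bR}^2
\end{equation}
for all $x\in\X$, $u\in\U$ and all $a,b$.

\section{Main Results}

We first find the optimal CLMs and then realize them. The patterns enter the synthesis only through $\bQ$ and $\bR$.

\subsection{Synthesis of CLMs}

\subsection*{Step 1: A Decreasing Riccati Recursion}

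For $P\succeq0$ define
\begin{equation}\label{eq:f}
f(P)=\bQ-\bQ A^T\big(P+A\bQ A^T+B\bR B^T\big)^\dagger A\bQ .
\end{equation}
By \eqref{eq:square},
\begin{equation}\label{eq:var}
\|\mu\|_{f(P)}^2=\min_\lambda\ q_P(\mu,\lambda),
\end{equation}
where
\[
q_P(\mu,\lambda)=\|\mu-A^T\lambda\|_{\bQ}^2+\|B^T\lambda\|_{\bR}^2+\|\lambda\|_P^2 .
\]
Thus $f$ preserves the order $\preceq$, and $0\preceq f(P)\preceq\bQ$. The sequence
\begin{equation}\label{eq:iter}
P^{(0)}=\bQ,\qquad P^{(r+1)}=f(P^{(r)})
\end{equation}
therefore decreases to a limit, which we call $P$ from now on. A decreasing limit is an infimum over $r$, and this commutes with the infimum over $\lambda$ in \eqref{eq:var}. Hence $P=f(P)$. Put
\begin{equation}\label{eq:gain}
\begin{gathered}
K=-\bR B^T\big(P+B\bR B^T\big)^\dagger A,\\
F=A+BK,\qquad \V=\range P .
\end{gathered}
\end{equation}

\subsection*{Step 2: A Lower Bound on the Cost}

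\begin{lemma}\label{lem:lower}
Every admissible trajectory of finite cost $J$ satisfies $x[0]\in\V$ and $J\ge\|x[0]\|_{P^\dagger}^2$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that, for all admissible trajectories and all $\mu$,
\begin{equation}\label{eq:lower}
J\ge2\mu^Tx[0]-\|\mu\|_{P^{(r)}}^2 .
\end{equation}
For $r=0$ this follows from \eqref{eq:young}. For the inductive step, fix any $\lambda$. Bound the cost at time $0$ by \eqref{eq:young} with $a=\mu-A^T\lambda$ and $b=-B^T\lambda$. Bound the cost from time $1$ onward by \eqref{eq:lower} with $\lambda$ in place of $\mu$. The sum is
\begin{align*}
J\ge{}&2\mu^Tx[0]-q_{P^{(r)}}(\mu,\lambda)\\
&+2\lambda^T\big(x[1]-Ax[0]-Bu[0]\big).
\end{align*}
The last term is zero, and the best $\lambda$ gives \eqref{eq:lower} for $r+1$.

In the limit, $J\ge2\mu^Tx[0]-\|\mu\|_P^2$ for all $\mu$. Since $J$ is finite, $x[0]\perp\ker P$, so $x[0]\in\V$. Now take $\mu=P^\dagger x[0]$.
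\end{proof}

\subsection*{Step 3: Attaining the Bound}

\begin{lemma}\label{lem:upper}
$F$ maps $\V$ into itself and is Schur on $\V$. For $x\in\V$, the sequence $(F^kx,KF^kx)$ is the unique admissible trajectory of least cost starting at $x$. Its cost is $\|x\|_{P^\dagger}^2$.
\end{lemma}

\begin{proof}
Write $x=P\mu$ and $M=P+B\bR B^T$. Let $\lambda=(M+A\bQ A^T)^\dagger A\bQ\mu$, which attains the minimum in \eqref{eq:var}. The identity $P=f(P)$ and the first equation in \eqref{eq:square} give, in turn,
\[
x=\bQ(\mu-A^T\lambda)\in\X,\qquad M\lambda=Ax .
\]
So $M^\dagger Ax-\lambda\in\ker M\subseteq\ker\bR B^T$, and therefore
\[
Kx=-\bR B^T\lambda\in\U,\qquad Fx=P\lambda\in\V .
\]
Term by term, the equality $\|\mu\|_P^2=q_P(\mu,\lambda)$ now reads
\[
\|x\|_{P^\dagger}^2=\|x\|_Q^2+\|Kx\|_R^2+\|Fx\|_{P^\dagger}^2 .
\]
Summing this along $F^kx$ shows that the stated trajectory, which is admissible, costs at most $\|x\|_{P^\dagger}^2$. By Lemma~\ref{lem:lower} it is optimal and equality holds. Finite cost and $Q\succ0$ force $F^kx\to0$ for every $x\in\V$, so $F$ is Schur on $\V$. The minimizer is unique because the cost is strictly convex.
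\end{proof}

We now restore the column index.

\begin{theorem}\label{thm:syn}
Let $A,B,\s^L,\s^C$ be arbitrary and let $Q,R\succ0$. Define $P_j,K_j,F_j,\V_j$ by \eqref{eq:iter} and \eqref{eq:gain}. Then \eqref{eq:P1} is feasible if and only if $e_j\in\V_j$ for every $j$. In that case its unique minimizer is given by
\begin{equation}\label{eq:opt}
\Phi_x[k]e_j=F_j^ke_j,\qquad \Phi_u[k]e_j=K_jF_j^ke_j ,
\end{equation}
and its optimal value is $\sum_je_j^TP_j^\dagger e_j$.
\end{theorem}

\begin{proof}
A pair of CLMs is feasible exactly when, for each $j$, its $j$th column is an admissible trajectory from $e_j$ and lies in $\mathcal{RH}_\infty$. The objective is the sum of the costs of these trajectories, which are finite. Lemma~\ref{lem:lower} shows that $e_j\in\V_j$ is necessary. If it holds, Lemma~\ref{lem:upper} shows that \eqref{eq:opt} uniquely minimizes each summand and lies in $\mathcal{RH}_\infty$.
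\end{proof}

The computation is local. The matrices $A\bQ$ and $B\bR$, and the restrictions of $K$ and $F$ to $\X$, involve only the columns of $A$ and $B$ indexed by allowed states and inputs. The matrices being pseudo-inverted vanish outside the localized region and the states that those columns act on.

\subsection{Controller Realization and Implementation}

Suppose that \eqref{eq:P1} is feasible. Subsystem $s(j)$ runs a sub-controller with state $\xi_j\in\V_j$, initially zero:
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\hat w[t]&=x[t]-\textstyle\sum_j\xi_j[t],\\
\zeta_j[t]&=\xi_j[t]+e_j\hat w_j[t],\\
\xi_j[t+1]&=F_j\zeta_j[t],\qquad u[t]=\textstyle\sum_jK_j\zeta_j[t].
\end{aligned}
\end{equation}
Here $\hat w_j$ is the $j$th entry of $\hat w$. The update stays in $\V_j$ because $e_j\in\V_j$ and $F_j\V_j\subseteq\V_j$. As usual in SLS, $\hat w$ reconstructs the disturbance, and this fact alone yields the next result.

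\begin{theorem}\label{thm:real}
If \eqref{eq:P1} is feasible, then \eqref{eq:ctrl} internally stabilizes \eqref{eq:sys} and achieves the CLMs \eqref{eq:opt}. If moreover $\s^L\le\s^C$ entrywise, as in \cite{YWA}, it conforms to $\s^C$.
\end{theorem}

\begin{proof}
We have $\sum_j\zeta_j[t]=x[t]$ and $F_j=A+BK_j$. Hence $\sum_j\xi_j[t+1]=Ax[t]+Bu[t]$. From any initial state, the closed loop therefore obeys
\begin{align*}
\hat w[t+1]&=w[t+1],\\
\xi_j[t+1]&=F_j\xi_j[t]+F_je_j\hat w_j[t].
\end{align*}
The change of coordinates $(x,\xi)\mapsto(\hat w,\xi)$ is invertible. In the new coordinates the state matrix is block triangular with diagonal blocks $0$ and $F_j|_{\V_j}$, so it is Schur. When $\xi[0]=0$ we get $\hat w=w$ and $\zeta_j[t]=\sum_{k=0}^tF_j^ke_jw_j[t-k]$, which gives \eqref{eq:opt}.

Apart from its own data, subsystem $i$ needs only the $i$th blocks of $\xi_j\in\X_j$ and $K_j\zeta_j\in\U_j$. If $\s^L\le\s^C$, both blocks vanish unless $\s^C(i,s(j))=1$.
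\end{proof}

\subsection{Recovering the Boundary Form}

Problem \eqref{eq:P1} is now solved. It remains to check that the formulas of \cite{YWA} describe the same solution.

Fix a column, and identify $\X$ and $\U$ with their coordinate spaces. In this subsection $Q$, $R$ and $P^\dagger$ denote the corresponding principal submatrices. The \emph{boundary} consists of the subsystems outside the localized region that the region drives through $A$. Take the columns of $A$ and $B$ indexed by allowed states and inputs. Let $A_{nn},B_n$ be their rows in the region, and $A_{bn},B_b$ their rows in the boundary. Set
\begin{gather*}
L=-B_b^\dagger A_{bn},\qquad \Pi=I-B_b^\dagger B_b,\\
\tilde A=A_{nn}+B_nL,\qquad \tilde B=B_n\Pi .
\end{gather*}
The construction in \cite{YWA} substitutes $u=Lx+\Pi v$ and solves the DARE of the resulting problem in $v$. That equation is
\begin{equation}\label{eq:dare}
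\begin{aligned}
X&=Q+L^TRL+\tilde A^TX\tilde A+H\tilde K,\\
H&=L^TR\Pi+\tilde A^TX\tilde B,\\
\tilde K&=-\big(\Pi R\Pi+\tilde B^TX\tilde B\big)^\dagger H^T .
\end{aligned}
\end{equation}
It is used for patterns $\s^L$ with unit diagonal, and relies on three hypotheses:
\begin{itemize}
\item[(A1)] $B_bB_b^\dagger=I$.
\item[(A2)] Allowed inputs act only on the region and its boundary.
\item[(A3)] The pair $(\tilde A,\tilde B)$ is stabilizable.
\end{itemize}
Hypothesis (A1) is Assumption~1 of \cite{YWA}. The other two are tacit there: (A2) is used when the remaining rows of the dynamics are discarded, and (A3) when $\tilde A+\tilde B\tilde K$ is declared stable.

\begin{remark}
Equation \eqref{eq:dare} corrects the version printed in \cite{YWA}. The substitution produces the state weight $Q+L^TRL$ and the cross weight $L^TR\Pi$; compare \cite[Eq.~(12)]{KY}. The printed version has no cross weight and forms its state weight from $Q^{1/2}+R^{1/2}L$, whose terms generally differ in size. It also has an ordinary inverse in $\tilde K$, which does not exist when $B_b\ne0$ because the matrix vanishes on $\ker\Pi$.
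\end{remark}

\begin{corollary}\label{cor:dare}
Suppose that $\s^L$ has unit diagonal and that (A1)--(A3) hold for every column. Then, for each column, $\V=\X$, the only solution $X\succeq0$ of \eqref{eq:dare} is $P^\dagger$, and
\[
L+\Pi\tilde K=K,\qquad \tilde A+\tilde B\tilde K=F\qquad\text{on }\X .
\]
Hence the columns generated by these two matrices minimize \eqref{eq:P1}, and the sub-controllers of \cite{YWA} built from them internally stabilize \eqref{eq:sys} and achieve this minimizer. These are Theorems~3 and~4 of \cite{YWA}.
\end{corollary}

\begin{proof}
Let $x\in\X$ and $u\in\U$. By (A2), $Ax+Bu\in\X$ if and only if $A_{bn}x+B_bu=0$. By (A1), this holds if and only if $u=Lx+\Pi v$ for some $v$ (for necessity take $v=u$). So by \eqref{eq:square}, a matrix $X\succeq0$ solves \eqref{eq:dare} exactly when
\begin{equation}\label{eq:bell}
\|x\|_X^2=\min_u\big\{\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_X^2\big\}
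\end{equation}
for all $x\in\X$, where $u$ ranges over these inputs. The minimizer is $(L+\Pi\tilde K)x$, and it is unique since $R\succ0$.

By (A3), every $x\in\X$ starts an admissible trajectory of finite cost, so $\V=\X$. For $X=P^\dagger$, Lemma~\ref{lem:upper} shows that the expression in braces is the least cost of a trajectory beginning with $(x,u)$. Thus \eqref{eq:bell} holds with minimizer $Kx$, which gives the two matrix identities.

Now let $X\succeq0$ be any solution. Summing \eqref{eq:bell} along its own minimizers gives a trajectory of cost at most $\|x\|_X^2$, so $P^\dagger\preceq X$. Summing the inequality implied by \eqref{eq:bell} along the optimal trajectory, which tends to zero, gives $X\preceq P^\dagger$.

Finally, $e_j\in\X_j=\V_j$, so Theorems~\ref{thm:syn} and~\ref{thm:real} apply. After zero padding, the $j$th sub-controller of \cite{YWA} has the matrices $(F_j,F_je_j,K_j,K_je_j)$, and these sub-controllers together form \eqref{eq:ctrl}.
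\end{proof}

\section{Examples}

The following examples show that the boundary form can fail without (A2) or (A3), and that \eqref{eq:P1} can be feasible without (A1). Subsystems are scalar, $Q=R=I$, and we examine column~$1$.

\begin{example}[Without (A2)]
Let $A=\frac12I$, $B=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $\s^L=\s^C=I$. The boundary is empty, so \eqref{eq:dare} is an ordinary scalar DARE with a nonzero gain. The resulting input excites subsystem~$2$, and the column is infeasible. Recursion \eqref{eq:iter} acts on $\diag(p,0)$ by $p\mapsto p/(p+\frac14)$, with limit $\frac34$. It gives $Ke_1=0$ and the correct cost $\frac43$.
\end{example}

\begin{example}[Without (A3)]
Let $A=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}2&0\\1&0\end{smallmatrix}\right]$ and $\s^L=\s^C=I$. The plant is stable, and (A1) and (A2) hold. Localization forces $u_1=-x_1$, so $x_1[k]=(-2)^k$ and \eqref{eq:P1} is infeasible. The recursion is $p\mapsto p/(4+2p)$, and its limit $0$ detects this.
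\end{example}

\begin{example}[Without (A1)]
Take three subsystems with $A=e_2e_1^T+e_3e_2^T$ and $B=\diag(0,1,0)$. Let the regions be $\{1,2\}$, $\{2,3\}$ and $\{3\}$, and allow all inputs. The boundary of the first region is subsystem~$3$, which is unactuated. The recursion reaches $P=\diag(\frac12,0,0)$ in two steps, giving $Ke_1=-e_2$, $Fe_1=0$ and cost $2$. The other two columns are feasible with zero input.
\end{example}

\section{Conclusion}

For positive definite weights and time-invariant patterns, the localized and distributed $\mathcal{H}_2$ problem is solved by one decreasing recursion per column and two matching bounds. Feasibility, optimality and stability all come from this argument, with no boundary reduction. We have not treated communication delays or the rate of convergence of \eqref{eq:iter}.

\begin{thebibliography}{99}

\bibitem{RL} M. Rotkowitz and S. Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Automat. Control}, vol.~50, no.~12, 2005.

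\bibitem{WMD19} Y.-S. Wang, N. Matni, and J. C. Doyle, ``A system-level approach to controller synthesis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~10, 2019.

\bibitem{ADLM} J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, ``System level synthesis,'' \emph{Annual Reviews in Control}, vol.~47, 2019.

\bibitem{WMD14} Y.-S. Wang, N. Matni, and J. C. Doyle, ``Localized LQR optimal control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{WMD18} Y.-S. Wang, N. Matni, and J. C. Doyle, ``Separable and localized system-level synthesis for large-scale systems,'' \emph{IEEE Trans. Automat. Control}, vol.~63, no.~12, 2018.

\bibitem{YWA} J. Yu, Y.-S. Wang, and J. Anderson, ``Localized and distributed $\mathcal{H}_2$ state feedback control,'' arXiv:2010.02440, 2020.

\bibitem{KY} O. Kjellqvist and J. Yu, ``On infinite-horizon system level synthesis problems,'' arXiv:2210.15815, 2022.

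\bibitem{KB} S. Ko and R. R. Bitmead, ``Optimal control for linear systems with state equality constraints,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{VDD} L. Vanroye, J. De Schutter, and W. Decr\'e, ``A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control,'' arXiv:2302.14836, 2023.

\bibitem{ZEJ} A. Zaupa, S. Erickson, and M. Johansson, ``DAOCP: A dual active set solver for optimal control problems,'' arXiv:2609.33451, 2026.

\bibitem{Kal} R. E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{J. Basic Engineering}, vol.~82, 1960.

\bibitem{NWL} R. Nikoukhah, A. S. Willsky, and B. C. Levy, ``Kalman filtering and Riccati equations for descriptor systems,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~9, 1992.

\bibitem{GS} R. Goebel and M. Subbotin, ``Continuous time constrained linear quadratic regulator---convex duality approach,'' in \emph{Proc. American Control Conf.}, 2005.

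\bibitem{AMT} W. N. Anderson, Jr., T. D. Morley, and G. E. Trapp, ``Positive solutions to $X=A-BX^{-1}B^*$,'' \emph{Linear Algebra Appl.}, vol.~134, 1990.

\bibitem{GL} C.-H. Guo and P. Lancaster, ``Iterative solution of two matrix equations,'' \emph{Math. Comp.}, vol.~68, pp.~1589--1603, 1999.

\end{thebibliography}

\end{document}
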